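\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{First Passage Time in Tilted Resetting of\\ Nonexpansive First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restart law carries information about where a solution lies, and independent restarts use little of it. We consider a base method that is nonexpansive in a well-conditioned inner-product norm, such as the primal-dual hybrid gradient method (PDHG) with fixed steps, and count the evaluations needed to reach fixed-point residual $\eps$. If a draw from the law lands within $N\eps$ of a given solution with probability $\phi$, where $N\ge1$, independent restarts guarantee $O(N/\phi)$ evaluations. We give a rule that reweights the law by every step observed so far and restarts at its mean, or at an average of draws. For every log-concave law the rule needs $O(N+\ln(1/\phi))$ evaluations, in any dimension, and no randomised method does better in the worst case. For an arbitrary law, given a bound $L\eps$ on the norm of the solution, it needs $O(\min\{L,\,N+L^{2/3}\ln^{1/3}(1/\phi)\})$ evaluations, where order $L$ is optimal without a law. This bound is optimal among deterministic methods when $\phi\le L^{-2}$. In dimension $n$ the rule also improves Halpern's rate $O(|z^\star|_2/\eps)$ to $O(1+(|z^\star|_1\sqrt{\ln 2n}/\eps)^{2/3})$ whenever the latter is smaller, and the exponent is optimal. The bounds do not count the work of computing restart points, and the lower bounds concern general nonexpansive maps.
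\end{abstract}

\section{Introduction}

First-order solvers for large linear programmes are built on a nonexpansive map, usually one step of PDHG, and on a rule for restarting it \citep{applegate2023,lu2024}. The analysis of a single run is complete. From distance $L\eps$ to a solution, Halpern's iteration reaches residual $\eps$ in $O(L)$ steps \citep{lieder2021}, and no deterministic method is faster on all nonexpansive maps \citep{park2022}.

\citet{koubaa2026} ask what is gained by restarting at random draws from a law $\mu$. They show that a law with mass near the solution lets a run skip a long plateau, and they compute the mean first passage time by a renewal formula. That time is inversely proportional to the probability of a successful run. On their model with many bounded variables, or walls, the probability is exponentially small, and their remedy of resetting coordinates separately is proved only for decoupled walls. They leave open the analysis of restart laws that depend on the trajectory.

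This paper determines how much a restart law is worth when that dependence is allowed. Let $\phi$ be the mass that $\mu$ puts within $N\eps$ of a solution. A run started there finishes in $O(N)$ steps, so independent restarts cost $O(N/\phi)$. Our contributions, all in the black-box model of Section~\ref{sec:setting}, are as follows.
\begin{enumerate}
\item \emph{A trajectory-dependent restart rule.} Each base step is used to tilt a log-concave density, and the next restart point is the mean of the tilted density. One relative entropy controls the first passage time (Theorem~\ref{thm:round}).
\item \emph{An additive bound for log-concave laws.} The cost $N/\phi$ becomes $N+\ln(1/\phi)$, with an absolute constant (Theorem~\ref{thm:logconcave}). The cost of locating the solution is added to the cost of one run and does not multiply it. No separability or error bound is assumed.
\item \emph{A two-thirds power for arbitrary laws.} If the solution is known to lie within $L\eps$ of the origin, the cost is $O(N+L^{2/3}\ln^{1/3}(1/\phi))$ for every law (Theorem~\ref{thm:arbitrary}). The same argument gives the rate $\eps^{-2/3}$ in terms of the $\ell_1$ norm of the solution (Corollary~\ref{cor:norm}).
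\item \emph{Matching lower bounds.} The additive bound and the exponent in the $\ell_1$ bound are optimal among randomised methods. The bound for arbitrary laws, capped at $L$, is optimal among deterministic methods when $\phi\le L^{-2}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{A motivating example: many warm starts}

Suppose that we hold $M$ guesses, one of which solves the problem. Trying them in turn costs $M$ evaluations, and ignoring them costs $O(L)$. The guesses may be orthogonal, so that no subspace of small dimension is close to all of them. When $M\ge L$ they appear to be worthless.

\begin{theorem}[Many warm starts]\label{thm:example}
Let $M,L\ge2$, and let $\mu$ be uniform on $M$ given points of Euclidean norm at most $L\eps$, one of which is a fixed point of a nonexpansive map $\Psi$.
\begin{enumerate}
\item[(i)] Consider schemes that start each run by evaluating $\Psi$ at an independent draw from $\mu$, and continue it by steps of $\Psi$ and convex combinations of the iterates of that run. For some points and some $\Psi$, every such scheme needs $\Omega(\min\{M,L\})$ evaluations in expectation to reach residual $\eps$, however it times its restarts.
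\item[(ii)] For all such points and all $\Psi$, tilted resetting needs $O(L^{2/3}\ln^{1/3}M)$ evaluations.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:laws}. A list of any length polynomial in $L$ thus gives a polynomial speed-up, although a run of the rule is too short to test most of the list.

\section{Related work}

Independent restarts are analysed by \citet{luby1993} for Las Vegas algorithms, by \citet{bonomo2021} for first passage in discrete time, and by \citet{koubaa2026} for linear programming. \citet{blum2025} use several predicted warm starts, at a cost proportional to their number. These arguments do not use convexity, so a failed run says nothing about the other starting points.

Cutting at the centre of a measure goes back to \citet{levin1965} and \citet{newman1965}, and replacing the centre by an average of samples to \citet{bertsimas2004}. \citet{gilad2004} cut at the mean of a log-concave posterior in classification. Turning a margin into a relative entropy by a Gaussian perturbation is the PAC-Bayes argument of \citet{langford2002}. Our final weighted average is an accuracy certificate in the sense of \citet{nemirovski2010}. Among combinations of cutting planes with first-order steps, that of \citet{bubeck2016} attains, up to a logarithm, the better of the rates of gradient descent and the centre-of-gravity method. The nested schemes of \citet{gladin2021} use cutting planes on a small block and a first-order method on a large one, and pay the product of the two costs.

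Gains from an $\ell_1$ domain under Euclidean regularity are the subject of a question of \citet{guzman2015}; \citet{loginov2026} obtain them for smooth convex minimisation by deep cuts. For matrix games with a simplex, \citet{karmarkar2026} attain $\tilde O(\eps^{-2/3})$ matrix--vector products by exploiting bilinearity. We therefore do not claim the exponent $2/3$ as new for bilinear problems. The density used in Section~\ref{sec:arbitrary} is the integrand of the Wills functional, whose role in universal coding is developed by \citet{mourtada2025}.

What we believe to be new is that these tools give the additive bound and the two-thirds power for the residual of every nonexpansive map, where neither function values nor linearity are available, and that the bounds are tight.

\section{Setting}
\label{sec:setting}

Write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product of $\R^n$, and $B(z,R)$ for the closed Euclidean ball. Distances and projections are Euclidean. Let $P$ be symmetric with $I\preceq P\preceq4I$, and put $\ip uv_P=\ip{Pu}v$ and $\|v\|^2=\ip vv_P$. Then
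\begin{equation}
|v|\le\|v\|\le2|v|,\qquad |v|\le|Pv|\le2\|v\|.
\label{eq:norms}
\end{equation}
The \emph{base map} $\Psi:\R^n\to\R^n$ is nonexpansive in $\|\cdot\|$, and $z^\star$ denotes any one of its fixed points. Put $g(z)=z-\Psi(z)$ and $r(z)=\|g(z)\|$. The target is $\{z:r(z)\le\eps\}$.

An \emph{evaluation} at $z$ returns $\Psi(z)$ and $Pg(z)$, and a method has no other access to $\Psi$ or $P$. The first passage time $T$ is the number of evaluations up to and including the first at a point of the target. A method knows $\eps$ and the restart law $\mu$, and its other computations are not counted. We write
\[
\phi_N:=\mu\bigl(B(z^\star,N\eps)\bigr),\qquad N\ge1.
\]
The method does not know $\phi_N$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The main example is a linear programme in the form $\min_{x\in X}\max_{y\in Y}c^\top x-y^\top Kx+q^\top y$, where $X$ and $Y$ are products of intervals and $K$ is scaled to have spectral norm at most one. The PDHG step $\Psi(x,y)=(x^+,y^+)$, with
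\[
x^+=\proj_X\bigl(x-\tfrac12(c-K^\top y)\bigr),\qquad
y^+=\proj_Y\bigl(y+\tfrac12(q-K(2x^+-x))\bigr),
\]
is nonexpansive for $P=\left(\begin{smallmatrix}2I&K^\top\\K&2I\end{smallmatrix}\right)$ \citep{chambolle2011,he2012}. An evaluation costs a constant number of products with $K$ and $K^\top$. The vector $Pg(z)$ is a residual of the optimality conditions at $\Psi(z)$. Hence $r(z)\le\eps$ makes $\Psi(z)$ exactly optimal after a change of $(c,q)$ of norm at most $2\eps$.

Halpern's iteration from $p_0$ is
\begin{equation}
p_{j+1}=\tfrac1{j+2}\,p_0+\tfrac{j+1}{j+2}\,\Psi(p_j).
\label{eq:halpern}
\end{equation}
It satisfies $r(p_j)\le2\|p_0-z^\star\|/(j+1)$ \citep{lieder2021}. Runs of length $\lceil4N\rceil$ from independent draws therefore give $\E[T]=O(N/\phi_N)$, the bound to be improved.

\section{Tilted resetting}
\label{sec:rule}

\subsection{Standing assumptions}

The rule works in rounds at levels $H=1,2,4,\dots$, with the parameters
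\begin{equation}
R=H\eps,\qquad \Delta=\tfrac18H\eps^2,\qquad \gamma=\tfrac14\eps\sqrt H,\qquad s=\tfrac14\gamma,\qquad J=12000\,H.
\label{eq:parameters}
\end{equation}
Note that $R^2/s^2=256H$. Each round starts from a density $\pi$ and a set $\cC$, which Sections~\ref{sec:logconcave} and~\ref{sec:arbitrary} construct from $\mu$. Write $\cN_z$ for the normal law with mean $z$ and covariance $s^2I$, and $\cC_R:=\cC+B(0,R)$.

\begin{assumption}[Admissible pair]\label{ass:pair}
The probability density $\pi$ is positive and log-concave on $\R^n$, the set $\cC$ is compact and convex, and $\KL(\cN_z\,\|\,\pi)\le513H$ for every $z\in\cC_R$.
\end{assumption}

\subsection{The rule}

A step from $z_t$, with $g_t=g(z_t)$, defines the affine function
\begin{equation}
A_t(z):=\tfrac12\|z_t-z\|^2-\tfrac12\|\Psi(z_t)-z\|^2=\ip{Pg_t}{z_t-z}-\tfrac12\|g_t\|^2.
\label{eq:progress}
\end{equation}
It measures the progress of that step towards $z$, and it is non-negative at every fixed point. Algorithm~\ref{alg:round} moves mass away from the points towards which no progress was made. It then restarts once more, at a weighted average, and runs Halpern's iteration. A round with $\cC=\emptyset$ is skipped.

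\begin{algorithm}[H]
\caption{One round of tilted resetting at level $H$}
\label{alg:round}
\begin{algorithmic}[1]
\State $\pi_0\gets\pi$; \ $\mathcal I\gets\emptyset$
\For{$t=1,\dots,J$}
\State restart at $z_t$: the mean of $\pi_{t-1}$, or the average of $100n$ independent draws from it
\If{$\dist(z_t,\cC)>2R$}
\State $u_t\gets$ the unit vector along $z_t-\proj_{\cC}z_t$ \Comment{no evaluation}
\Else
\State evaluate at $z_t$ and stop if $r(z_t)\le\eps$; \ $u_t\gets Pg_t/|Pg_t|$; \ add $t$ to $\mathcal I$
\EndIf
\State $\pi_t\propto \mathrm e^{-\ell_t}\pi_{t-1}$, where $\ell_t(z)=\max\{0,\,1+2\ip{u_t}{z-z_t}/\gamma\}$
\EndFor
\State end the round if $\mathcal I=\emptyset$
\State choose probability weights $(a_t)_{t\in\mathcal I}$ minimising $\max_{z\in\cC_R}\sum_ta_tA_t(z)$
\State restart at $p_0=\sum_ta_t\Psi(z_t)$ and evaluate at the iterates $p_0,\dots,p_{H-1}$ of~\eqref{eq:halpern}
\end{algorithmic}
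\end{algorithm}

\subsection{The first passage time}

\begin{theorem}[Mean first passage time under tilted resetting]\label{thm:round}
Let Assumption~\ref{ass:pair} hold and let $\cC$ contain a fixed point. The round makes at most $J+H$ evaluations. It reaches the target surely if exact means are used, and with probability at least $1-\mathrm e^{-J/32}$ if averages of draws are used. If these hypotheses hold at every level $H\ge H^\star$, where $H^\star\ge1$, then $\E[T]=O(H^\star)$.
\end{theorem}

The proof (Appendix~\ref{app:round}) rests on two lemmas. The first says that the steps cannot all make substantial progress towards one point.

\begin{lemma}[No common progress]\label{lem:explore}
Let Assumption~\ref{ass:pair} hold. With the probability stated in Theorem~\ref{thm:round}, either the loop reaches the target, or no $z\in\cC_R$ has $A_t(z)\ge\Delta$ for every $t\in\mathcal I$.
\end{lemma}

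By the minimax theorem, some average of the $A_t$ is then small on all of $\cC_R$. The second lemma turns this average into a good restart point, which need not be near any solution.

\begin{lemma}[From weights to a small residual]\label{lem:polish}
Let $A=\sum_ta_tA_t$ and $p_0=\sum_ta_t\Psi(z_t)$ for probability weights $a_t$. If $A\le4\Delta$ on $B(p_0,R)$, then $r(p_{H-1})\le\eps$.
\end{lemma}

\begin{remark}[Why the costs add]
The true solution is only known to satisfy each cut with a margin of order $\eps$. Searching a ball of radius $N\eps$ at that margin would take $N^2$ steps. Lemma~\ref{lem:explore} instead follows a hypothetical point of common progress. Its margin is at least $\gamma$, of order $\eps\sqrt H$, whatever the length of the step. The noise scale $s$ can then be so large that moving a normal law by $R$ costs only $O(H)$ in relative entropy, while each cut still costs one evaluation.
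\end{remark}

\section{Log-concave restart laws}
\label{sec:logconcave}

Log-concave laws include normal laws, point masses and uniform laws on convex sets of any dimension. For such a law we take
\begin{equation}
\pi=\mu*\cN_0,\qquad \cC=\bigl\{z:\mu(B(z,R))\ge\mathrm e^{-H}\bigr\}.
\label{eq:pair1}
\end{equation}

\begin{theorem}[Additive bound]\label{thm:logconcave}
For every log-concave $\mu$, tilted resetting with~\eqref{eq:pair1} satisfies
\[
\E[T]=O\Bigl(\inf_{N\ge1}\bigl\{N+\ln(1/\phi_N)\bigr\}\Bigr).
\]
\end{theorem}

The proofs for this section and the next are in Appendix~\ref{app:laws}. With exact means, each bound on $\E[T]$ holds for $T$ itself.

\begin{corollary}[A subspace of warm starts]\label{cor:subspace}
Let a subspace $V$ of dimension $k$ and a bound $|z^\star|\le L\eps$ be given. If $\dist(z^\star,V)\le N\eps$ with $1\le N\le L$, the uniform law on $V\cap B(0,2L\eps)$ gives $\E[T]=O\bigl(N+k\ln(2L/N)\bigr)$.
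\end{corollary}

The case $k=0$ is Halpern's bound, and the case $k=n$ is a cutting-plane bound. In between, $V$ may be spanned by $k$ earlier solutions, or by the coordinates of $k$ walls. Up to the additive term, the rule has the guarantee of a run started at the point of $V$ nearest to $z^\star$. The map may couple $V$ to its complement in any way.

\section{Arbitrary restart laws}
\label{sec:arbitrary}

A cut through the mean of a general law may remove very little mass. We therefore replace the law by a log-concave one. For a non-empty compact convex set $\cX$, let $w(\cX):=\E\max_{a\in\cX}\ip\xi a$ be its Gaussian width, with $\xi$ standard normal, and take
\begin{equation}
\pi(z)\propto\exp\bigl(-\dist(z,\cX)^2/(2s^2)\bigr),\qquad \cC=\cX+B(0,R).
\label{eq:pair2}
\end{equation}

\begin{lemma}[Sets of small width]\label{lem:width}
The pair~\eqref{eq:pair2} is admissible if $w(\cX)\le\eps H^{3/2}/16$.
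\end{lemma}

Given $L$, let $\mu'$ be the image of $\mu$ under projection onto $B(0,L\eps)$. At level $H$ we use the closure $\cX_H$ of the set of means of the laws $\nu$ with
\begin{equation}
\KL(\nu\,\|\,\mu')\le H^3/(512L^2).
\label{eq:hull}
\end{equation}

\begin{theorem}[Two-thirds power]\label{thm:arbitrary}
Let $\mu$ be any law, and let a bound $|z^\star|\le L\eps$ with $L\ge1$ be given. Tilted resetting with~\eqref{eq:pair2} and $\cX=\cX_H$ satisfies
\[
\E[T]=O\Bigl(\min\Bigl\{L,\ \inf_{N\ge1}\bigl\{N+L^{2/3}\ln^{1/3}(1/\phi_N)\bigr\}\Bigr\}\Bigr).
\]
\end{theorem}

Taking for $\cX$ a ball of some norm gives a rule that needs neither a law nor a bound on the solution.

\begin{corollary}[Solutions that are small in another norm]\label{cor:norm}
Let $|\cdot|_U$ be a norm with unit ball $U$. Tilted resetting with~\eqref{eq:pair2} and $\cX=\eps H^{3/2}U/(16w(U))$ satisfies
\[
\E[T]=O\Bigl(1+\min\bigl\{|z^\star|/\eps,\ (w(U)\,|z^\star|_U/\eps)^{2/3}\bigr\}\Bigr).
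\]
In particular, the $\ell_1$ norm gives $\E[T]=O\bigl(1+(|z^\star|_1\sqrt{\ln2n}/\eps)^{2/3}\bigr)$.
\end{corollary}

For PDHG, $z^\star$ is any primal-dual optimal pair. The nuclear norm on symmetric $d\times d$ matrices has $w(U)=O(\sqrt d)$, so the corollary also applies to splitting methods for semidefinite programmes. These bounds are of interest when they are small compared with $n$, since otherwise the case $k=n$ of Corollary~\ref{cor:subspace} is as good up to a logarithm.

\begin{remark}[Linear rates]
Move the origin to the current point $z$ and take $\eps=r(z)/2$. Under an error bound $|z^\star-z|\le\kappa_0r(z)$, a Halpern run halves the residual in $O(\kappa_0)$ steps. Suppose also that $\dist(z^\star-z,V)\le\kappa r(z)$, where $1\le\kappa\le\kappa_0$ and $V$ and $\kappa_0$ are known. Corollary~\ref{cor:subspace} then halves it in $O(\kappa+k\ln(2\kappa_0/\kappa))$ evaluations. If instead $|z^\star-z|_1\le\kappa_1r(z)$, Corollary~\ref{cor:norm} halves it in $O(1+\kappa_1^{2/3}\ln^{1/3}2n)$ evaluations.
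\end{remark}

\section{Lower bounds}

Here $P=I$, and the dimension may depend on the parameters. A method may choose its points arbitrarily from the earlier evaluations, with full knowledge of $\mu$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $N,L,S\ge1$ and $\phi\in(0,1]$.
\begin{enumerate}
\item[(i)] There is a log-concave $\mu$ such that every randomised method has $\E[T]=\Omega(N+\ln(1/\phi))$ on some nonexpansive map with $\phi_N\ge\phi$.
\item[(ii)] If $\phi\le L^{-2}$, there is a finitely supported $\mu$ such that every deterministic method has
\[
T=\Omega\bigl(\min\{L,\ N+L^{2/3}\ln^{1/3}(1/\phi)\}\bigr)
\]
on some nonexpansive map with $|z^\star|\le L\eps$ and $\phi_N\ge\phi$.
\item[(iii)] If $n\ge S^4$, every randomised method has $\E[T]=\Omega(S^{2/3})$ on some nonexpansive map with $|z^\star|_1\le S\eps$.
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:lower}) uses an ordered list of constraints. The map corrects a constraint only by the amount by which its violation exceeds all earlier violations. This map is nonexpansive, and the list can be arranged so that each evaluation reveals only one new constraint.

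\begin{remark}[The role of randomness]
With exact means the rule is deterministic, and it matches a lower bound for randomised methods. In the worst case over log-concave laws and nonexpansive maps, the whole gain therefore comes from the information in the law. Random draws serve to approximate its mean.
\end{remark}

\section{Conclusion}

For a nonexpansive base method, letting the restart law depend on the trajectory reduces the cost $N/\phi$ to $N+\ln(1/\phi)$ when the law is log-concave. For any law, and a solution within $L\eps$ of the origin, it gives $N+L^{2/3}\ln^{1/3}(1/\phi)$.

These are statements about evaluation counts. The constants are large, the work of sampling and of handling $\cC$ is not bounded here, and we report no experiments. The quantity $\phi_N$ measures proximity to one solution and can be much smaller than the probability that a run happens to finish early. The hard maps are not claimed to be PDHG maps. Two questions remain: whether a cheap approximation of the tilted mean retains the bounds, and whether Theorem~\ref{thm:lower}(ii) holds for randomised methods.

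\appendix

\section{Results used in the proofs}

\begin{enumerate}
\item[(F1)] A log-concave law satisfies $\mu(\theta E+(1-\theta)F)\ge\mu(E)^\theta\mu(F)^{1-\theta}$ for compact $E,F$ and $\theta\in(0,1)$. Its convolution with a non-degenerate normal law has a positive log-concave density \citep{borell1975}.
\item[(F2)] If a log-concave density has mean $m$ and covariance $\Sigma$, every half-space containing a point $z$ has mass at least $1/\mathrm e-|\Sigma^{-1/2}(z-m)|$. This combines Gr\"unbaum's inequality with the fact that a univariate log-concave density of variance one is at most one \citep{bertsimas2004,lovasz2007}.
\item[(F3)] For laws $\nu,\pi$ and a $\nu$-integrable $f$, one has $\int f\,d\nu\le\KL(\nu\|\pi)+\ln\int\mathrm e^f\,d\pi$. This is the Gibbs variational inequality.
\item[(F4)] For a non-empty compact convex $\cX\subset\R^n$ and $s>0$ \citep{mcmullen1991,vitale1996},
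\[
(2\pi s^2)^{-n/2}\int\exp\bigl(-\dist(z,\cX)^2/(2s^2)\bigr)\,dz\le\exp\bigl(w(\cX)/s\bigr).
\]
In this display only, $\pi$ is the number.
\end{enumerate}

\section{Proofs for Section~\ref{sec:rule}}
\label{app:round}

\subsection{Proof of Lemma~\ref{lem:explore}}

Each $\ell_t$ is convex and non-negative, so each $\pi_t$ is a log-concave density. Let $d_t$ be the $\pi_{t-1}$-mass of the half-space $\{z:\ip{u_t}{z-z_t}\ge0\}$, and put $d_t=1$ from the moment the loop stops. With exact means, (F2) gives $d_t\ge1/\mathrm e$. For the average of $100n$ draws, $\E|\Sigma^{-1/2}(z_t-m)|^2=1/100$. The conditional expectation of $d_t$ given the past is then at least $1/\mathrm e-1/10>1/4$, even though $u_t$ depends on $z_t$. Since $d_t\in[0,1]$, the Azuma--Hoeffding inequality gives
\begin{equation}
\textstyle\sum_{t=1}^Jd_t\ge J/8
\label{eq:depth}
\end{equation}
with probability at least $1-\mathrm e^{-J/32}$. Assume~\eqref{eq:depth}, and assume that the loop does not stop.

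Let $Z_t=\int\exp(-\sum_{i\le t}\ell_i)\,d\pi$. On the half-space above $\ell_t\ge1$, so $Z_t/Z_{t-1}\le1-(1-1/\mathrm e)d_t$. Therefore
\begin{equation}
-\ln Z_J\ge(1-1/\mathrm e)J/8>0.079J.
\label{eq:mass}
\end{equation}

Suppose that $z^\circ\in\cC_R$ has $A_t(z^\circ)\ge\Delta$ for all $t\in\mathcal I$. For such $t$, by~\eqref{eq:progress} and~\eqref{eq:norms},
\[
\ip{Pg_t}{z_t-z^\circ}\ge\Delta+\tfrac12\|g_t\|^2\ge\sqrt{2\Delta}\,\|g_t\|\ge\tfrac12\sqrt{2\Delta}\,|Pg_t|=\gamma|Pg_t|.
\]
For $t\notin\mathcal I$, the projection inequality gives $\ip{u_t}{z_t-z^\circ}\ge\dist(z_t,\cC)-R>R\ge\gamma$. Thus $\ip{u_t}{z^\circ-z_t}\le-\gamma$ for every $t$. Let $\zeta$ be a standard normal scalar. Using $s=\gamma/4$ and $(x-1)^+\le(x^+)^2/4$, we obtain
\[
\textstyle\int\ell_t\,d\cN_{z^\circ}\le\E(\zeta/2-1)^+\le1/32.
\]
Apply (F3) to the realised function $f=-\sum_t\ell_t$ and to $\nu=\cN_{z^\circ}$. The inequality holds for every $\nu$, so $z^\circ$ may depend on the whole run. By Assumption~\ref{ass:pair},
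\[
-\ln Z_J\le513H+J/32=0.074J,
\]
which contradicts~\eqref{eq:mass}. \qed

\subsection{Proof of Lemma~\ref{lem:polish}}

Write $h_j=g(p_j)$. We first recall the inequality
\begin{equation}
\ip{h_j}{p_0-p_j}_P\ge\tfrac j2\|h_j\|^2
\label{eq:lieder}
\end{equation}
of \citet{lieder2021}, with the potential argument of \citet{diakonikolas2020}. Nonexpansiveness gives
\[
\ip{h_{j+1}-h_j}{p_{j+1}-p_j}_P\ge\tfrac12\|h_{j+1}-h_j\|^2,
\]
and~\eqref{eq:halpern} gives
\[
(j+1)(p_{j+1}-p_j)=p_0-p_{j+1}-(j+1)h_j,\qquad
(j+2)(p_{j+1}-p_j)=p_0-p_j-(j+1)h_j.
\]
Multiply the inequality by $(j+1)(j+2)$, and use the first identity against $h_{j+1}$ and the second against $h_j$. The cross terms cancel, and we find that $(j+1)\ip{h_j}{p_0-p_j}_P-\tfrac12j(j+1)\|h_j\|^2$ is non-decreasing in $j$. It vanishes at $j=0$, which proves~\eqref{eq:lieder}.

For any $p$, expand $\|\Psi(z_t)-p+g(p)\|^2\le\|z_t-p\|^2$ to obtain
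\[
A_t(p)\ge\ip{g(p)}{\Psi(z_t)-p}_P+\tfrac12r(p)^2.
\]
Average with the weights $a_t$, take $p=p_j$ and use~\eqref{eq:lieder}. This gives $A(p_j)\ge\tfrac12(j+1)\|h_j\|^2$. Since $4\Delta=H\eps^2/2$,
\begin{equation}
p_j\in B(p_0,R)\quad\Longrightarrow\quad\|h_j\|\le\eps\sqrt{H/(j+1)}.
\label{eq:inside}
\end{equation}

It remains to keep the iterates in the ball. By~\eqref{eq:halpern}, $(j+1)(p_j-p_0)=-\sum_{i<j}(i+1)h_i$. If $j\le H$ and $p_0,\dots,p_{j-1}\in B(p_0,R)$, then
\[
|p_j-p_0|\le\|p_j-p_0\|\le\frac1{j+1}\sum_{i<j}\eps\sqrt{H(i+1)}\le\eps\sqrt{Hj}\le R.
\]
By induction $p_{H-1}\in B(p_0,R)$, and~\eqref{eq:inside} gives $r(p_{H-1})\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:round}}

Suppose that the second alternative of Lemma~\ref{lem:explore} holds. Since $\cC_R\ne\emptyset$, we have $\mathcal I\ne\emptyset$ and $\max_{z\in\cC_R}\min_{t\in\mathcal I}A_t(z)<\Delta$. By the minimax theorem, the weights of the algorithm give $A:=\sum_ta_tA_t\le\Delta$ on $\cC_R$.

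Put $\bar g=\sum_ta_tg_t$, so that the affine function $A$ has gradient $-P\bar g$. It is non-negative at a fixed point in $\cC$ and at most $\Delta$ on the ball of radius $R$ about that point. Hence
\[
|\bar g|\le|P\bar g|\le\Delta/R\le R.
\]
Every $z_t$ with $t\in\mathcal I$ is within $2R$ of the convex set $\cC$, so $p_0=\sum_ta_tz_t-\bar g$ is within $3R$ of $\cC$. Every point of $B(p_0,R)$ is therefore within $3R$ of $\cC_R$, and there $A\le\Delta+3R|P\bar g|\le4\Delta$. Lemma~\ref{lem:polish} shows that the round reaches the target.

A round costs at most $12001H$ evaluations, and the levels double. Each round with $H\ge H^\star$ fails with conditional probability at most $\mathrm e^{-375}$. Summing the two geometric series gives $\E[T]=O(H^\star)$. \qed

\section{Proofs for Sections~\ref{sec:logconcave} and~\ref{sec:arbitrary}, and of Theorem~\ref{thm:example}}
\label{app:laws}

We use throughout that, for $|z-a|\le2R$,
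\begin{equation}
\KL(\cN_z\|\cN_a)=|z-a|^2/(2s^2)\le512H.
\label{eq:shift}
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:logconcave}.}
By (F1), $\pi$ is positive and log-concave and $\cC$ is convex. The set $\cC$ is closed because $z\mapsto\mu(B(z,R))$ is upper semicontinuous, and bounded because this function vanishes at infinity.

Let $z\in\cC_R$. Then $\mu(B(z,2R))\ge\mathrm e^{-H}$. If $\nu$ is $\mu$ conditioned on this ball, then $\pi\ge\mathrm e^{-H}\int\cN_a\,d\nu(a)$ as measures. Convexity of relative entropy and~\eqref{eq:shift} give $\KL(\cN_z\|\pi)\le H+512H$, so the pair is admissible. Finally, $z^\star\in\cC$ whenever $H\ge\max\{N,\ln(1/\phi_N)\}$, and Theorem~\ref{thm:round} applies. \qed

\paragraph{Proof of Corollary~\ref{cor:subspace}.}
The ball of radius $N\eps$ in $V$ about $\proj_Vz^\star$ lies both in the support of $\mu$ and in $B(z^\star,2N\eps)$. Hence $\phi_{2N}\ge(N/2L)^k$. \qed

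\paragraph{Proof of Lemma~\ref{lem:width}.}
The squared distance to $\cX$ is convex, so $\pi$ is log-concave. The hypothesis reads $w(\cX)/s\le H$. For $a\in\cX$ we have $\dist(z,\cX)\le|z-a|$, and (F4) then gives $\pi\ge\mathrm e^{-H}\cN_a$. Every $z\in\cC_R$ is within $2R$ of some $a\in\cX$, so~\eqref{eq:shift} gives $\KL(\cN_z\|\pi)\le513H$. \qed

\paragraph{Proof of Theorem~\ref{thm:arbitrary}.}
Let $h=H^3/(512L^2)$. The set $\cX_H$ is non-empty, compact and convex. For $\lambda>0$, (F3) gives
\[
\lambda\max_{a\in\cX_H}\ip\xi a\le h+\ln\int\mathrm e^{\lambda\ip\xi a}\,d\mu'(a).
\]
Take expectations over $\xi$ and apply Jensen's inequality to the logarithm. Since $|a|\le L\eps$ on the support of $\mu'$, this yields $\lambda w(\cX_H)\le h+\lambda^2L^2\eps^2/2$. The best $\lambda$ gives
\[
w(\cX_H)\le L\eps\sqrt{2h}=\eps H^{3/2}/16,
\]
so the pair is admissible by Lemma~\ref{lem:width}.

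Projection onto $B(0,L\eps)$ does not increase distances to $z^\star$, so $\mu'(B(z^\star,N\eps))\ge\phi_N$. If $\phi_N>0$, let $\nu$ be $\mu'$ conditioned on this ball. Its mean is within $N\eps$ of $z^\star$, and $\KL(\nu\|\mu')\le\ln(1/\phi_N)$. Hence $z^\star\in\cC$ once $H\ge N$ and $H^3\ge512L^2\ln(1/\phi_N)$. Also $z^\star\in\cC$ once $H\ge2L$, because $\cX_H\subset B(0,L\eps)$. Theorem~\ref{thm:round} gives both bounds. \qed

\paragraph{Proof of Corollary~\ref{cor:norm}.}
The pair is admissible by Lemma~\ref{lem:width}. We have $z^\star\in\cX$ once $H\ge(16w(U)|z^\star|_U/\eps)^{2/3}$, and $z^\star\in B(0,R)\subset\cC$ once $H\ge|z^\star|/\eps$. The $\ell_1$ ball has width $\E|\xi|_\infty\le\sqrt{2\ln2n}$. \qed

\paragraph{Proof of Theorem~\ref{thm:example}.}
Part (ii) is Theorem~\ref{thm:arbitrary} with $\phi_1\ge1/M$.

For (i), take the points $L\eps e_1,\dots,L\eps e_M$ and let $z^\star$ be one of them. Let $\Psi$ be the proximal map of $2\eps|\cdot-z^\star|$, which moves $z$ towards $z^\star$ by $\min\{2\eps,|z-z^\star|\}$. The target is $B(z^\star,\eps)$. After $j$ evaluations, all iterates of a run are within $2j\eps$ of its start. A run from a wrong draw thus needs at least $(\sqrt2L-1)/2\ge L/3$ evaluations. With probability at least $1/2$ the first $\lfloor M/2\rfloor$ draws are all wrong, and then $T\ge\min\{\lfloor M/2\rfloor,L/3\}$. \qed

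\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The arguments adapt the resisting oracle of \citet{nemirovski1983} and the hiding of directions from randomised methods, as in \citet{woodworth2016}. Since $T\ge1$, we may assume in each case that the claimed bound exceeds any fixed constant.

\subsection{A nonexpansive running maximum}

For $v\in\R^m$ put $M_0=0$, $M_t=\max\{0,v_1,\dots,v_t\}$ and $u_t(v)=M_t-M_{t-1}$. These are the increments of the discrete Skorokhod reflection. Note that $u\ge0$ and $|u|_1=M_m$.

\begin{lemma}\label{lem:max}
The map $v\mapsto v-u(v)$ is nonexpansive.
\end{lemma}

\begin{proof}
We have $M_t\ge v_t$ and $u_t(M_t-v_t)=0$. For two vectors $v,v'$ it follows that $\ip{u-u'}{(M-v)-(M'-v')}\le0$. With $\delta=u-u'$,
\[
\ip\delta{v-v'}\ge\ip\delta{M-M'}=\sum_t\delta_t\sum_{i\le t}\delta_i=\tfrac12|\delta|^2+\tfrac12\Bigl(\sum_t\delta_t\Bigr)^2\ge\tfrac12|\delta|^2.
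\]
Hence $|v-v'-\delta|\le|v-v'|$.
\end{proof}

\subsection{Proof of parts (i) and (iii)}

\begin{lemma}\label{lem:sparse}
Let $m\ge1$ be an integer and $n\ge129m^5$. Every randomised method has $\E[T]\ge m/2$ on some nonexpansive map of $\R^n$ with $|z^\star|\le8m\eps$ and $|z^\star|_1\le8m^{3/2}\eps$.
\end{lemma}

\begin{proof}
Put $\beta=4\eps\sqrt m$, $\rho=4\beta\sqrt m$ and $b_t=\beta(2-t/m)$ for $t\le m$. Choose distinct indices $i_1,\dots,i_m$ uniformly at random. For $z\in\R^n$ let
\[
y=\proj_{B(0,\rho)}z,\qquad v_t=b_t-y_{i_t},\qquad \hat u=\sum_tu_t(v)e_{i_t},\qquad \Psi(z)=y+\hat u.
\]
On the listed coordinates $y+\hat u=b-(v-u(v))$, so $\Psi$ is nonexpansive by Lemma~\ref{lem:max}. The point $z^\star=\sum_tb_te_{i_t}$ is fixed and has the stated norms.

Call the $j$-th evaluation, $j\le m$, \emph{ordinary} if $|y_{i_t}|<\beta/(2m)$ for all $t\ge j$. In that case $v_t<v_j$ for $t>j$, so the answer is the same as for the truncated list $i_1,\dots,i_j$. Moreover $|\hat u|_1\ge v_j>\beta/2$, and hence $|\hat u|>2\eps$.

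If $z=y$, this gives $r(z)>2\eps$. Otherwise $z-y=\theta y$ with $\theta>0$ and $|y|=\rho$. Since $u_t>0$ forces $y_{i_t}<2\beta$, we have $\ip{\hat u}y\le2\beta\sqrt m\,|\hat u|=\rho|\hat u|/2$. Therefore
\[
r(z)^2=|\theta y-\hat u|^2\ge\theta^2\rho^2-\theta\rho|\hat u|+|\hat u|^2\ge\tfrac34|\hat u|^2>\eps^2 .
\]
An ordinary evaluation is thus outside the target.

Fix the coins of the method, and run it for $m$ evaluations with the $j$-th answered from the truncated list $i_1,\dots,i_j$. Its $j$-th point then depends only on $i_1,\dots,i_{j-1}$. The corresponding $y$ has at most $\rho^2(2m/\beta)^2=64m^3$ coordinates of modulus at least $\beta/(2m)$. Given $i_1,\dots,i_{j-1}$, each later index is uniform on at least $n-m$ values. All $m$ evaluations are therefore ordinary, except with probability at most $64m^5/(n-m)\le1/2$. When they are, this run coincides with the true run and $T>m$. Averaging over the list proves the lemma.
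\end{proof}

Part (iii) follows with $m=\lfloor S^{2/3}/4\rfloor$. With $m=\lfloor N/8\rfloor$, and $\mu$ the point mass at the origin, the lemma gives $\E[T]=\Omega(N)$ with $\phi_N=1$. This proves (i) when $N\ge\ln(1/\phi)$.

Otherwise take $n=1$ and let $\mu$ be uniform on $[0,N\eps/\phi]$. Let $z^\star$ be uniform on the multiples of $5\eps$ in this interval, of which there are at least $1/(5\phi)$. Let $g(z)$ be $z-z^\star$ clipped to $[-2\eps,2\eps]$. Then $\Psi(z)=z-g(z)$ is nonexpansive and $\phi_N\ge\phi$. Until a point within $2\eps$ of $z^\star$ is evaluated, each answer takes one of two values. For fixed coins, $j$ evaluations therefore succeed for fewer than $2^j$ values of $z^\star$. Hence $\E[T]=\Omega(\ln(1/\phi))$ for some $z^\star$. \qed

\subsection{Proof of part (ii)}

The point mass at the origin and Lemma~\ref{lem:sparse} give $\Omega(\min\{N,L\})$. Put $h=\min\{\ln(1/\phi),L\}$. It remains to find a law that gives $\Omega((L^2h)^{1/3})$; we then use whichever law gives the larger bound. We may assume $L\ge\mathrm e^8$, so that $h\ge2\ln L\ge16$.

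Let $k=\lfloor h/16\rfloor$, and let $n$ be the largest multiple of $2k$ with $n^3<L^2k$. Since $k\le L/16$, we have $(L^2k)^{1/3}>6k$, and so $\tfrac23(L^2k)^{1/3}\le n\le L$. Split the $n$ coordinates into blocks of size $2k$. Let $\mu$ be uniform on the vectors that equal $L\eps/\sqrt k$ on $k$ coordinates of one block and vanish elsewhere. They have norm $L\eps$ and lie in the hyperplane
\[
E=\Bigl\{z:\sum_iz_i=L\eps\sqrt k\Bigr\}.
\]
Their number is at most $n4^k\le L\mathrm e^{h/2}\le\mathrm e^h\le1/\phi$.

For a list of $m=n/2$ distinct indices $i_1,\dots,i_m$, define
\[
y=\proj_Ez,\qquad v_t=y_{i_t},\qquad \hat u=\sum_tu_t(v)e_{i_t},\qquad \Psi(z)=\proj_E(y-\hat u).
\]
This map is nonexpansive by Lemma~\ref{lem:max}. Some block contains at least $k$ unlisted coordinates, and a vector in the support of $\mu$ that uses only these is a fixed point. For that fixed point, $\phi_N\ge\phi$.

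Build the list as the method runs: at the $j$-th evaluation, let $i_j$ maximise $y_i$ among the unlisted indices. At this point $u_t=0$ for all $t>j$, so the answer does not depend on later choices. The list now contains a largest coordinate of $y$, and hence $|\hat u|_1\ge L\eps\sqrt k/n$. The component of $g(z)$ parallel to $E$ is $\hat u$ minus its coordinate mean. Since $\hat u\ge0$ has at most $n/2$ non-zero entries,
\[
r(z)^2\ge|\hat u|^2-\frac{|\hat u|_1^2}n\ge\frac{|\hat u|_1^2}n\ge\frac{L^2k}{n^3}\,\eps^2>\eps^2 .
\]
Thus $T>n/2=\Omega((L^2h)^{1/3})$. \qed

\end{document}
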